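\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate,1]{label={\rm(\roman*)}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\bar x}
\newcommand{\sd}{\partial}
\newcommand{\ang}[1]{\langle #1\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Multiplier Rules with Convergent Series of Subgradients\\ for Infinite Sums of Functions}
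\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper determines when the fuzzy multiplier rule for an infinite sum of lower semicontinuous functions can be written with a convergent series containing a subgradient of every summand.
With subgradients taken at single points, this is possible only on the real line.
If they may be averaged over a small ball, the answer depends on the geometry of the Banach space.
The series can always be made unconditionally convergent if and only if the space has type~2, and convergent in a prescribed order if and only if it has nontrivial type.
No convexity, Lipschitz continuity or summable lower bounds are assumed.

\medskip\noindent
\textbf{Keywords} Infinite sum $\cdot$ multiplier rule $\cdot$ decoupling $\cdot$ Goldstein subdifferential $\cdot$ type of a Banach space

\noindent
\textbf{Mathematics Subject Classification} 49J52 $\cdot$ 49J53 $\cdot$ 46B07 $\cdot$ 90C46
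\end{abstract}

\section{Introduction}

To obtain optimality conditions for a sum of functions by \emph{decoupling}, one gives each summand a separate variable and penalises the distances between the variables.
The method goes back to Borwein and Ioffe \cite{BI}, Borwein and Zhu \cite{BZ} and Lassonde \cite{Las}; see also \cite{FKM}.
Hantoute, Kruger and L\'opez \cite{HKL} have carried it over to an arbitrary collection of functions $f_t\colon X\to\R_\infty:=\R\cup\{+\infty\}$ $(t\in T)$ on a Banach space.
They consider the \emph{upper sum}
\begin{equation}\label{f}
f(x):=\limsup_{S\uparrow T}\sum_{t\in S}f_t(x),
\end{equation}
where $S$ runs over the family $\F(T)$ of finite subsets of $T$, directed by inclusion.
The collection is \emph{uniformly lower semicontinuous} on a set $V\subset X$ if
\begin{equation}\label{ulsc}
\inf_V f\le\liminf_{S\uparrow T}\;\liminf_{\substack{\diam\{x_t\}_{t\in S}\to0\\ x_t\in V\;(t\in S)}}\;\sum_{t\in S}f_t(x_t).
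\end{equation}
Under this qualification condition, \cite[Theorem~3.1]{HKL} associates with a local minimum $\bx$ of $f$ and a number $\eps>0$ arbitrarily large sets $S\in\F(T)$ and subgradients $x_t^*$ of $f_t$ at points $x_t\in B_\eps(\bx)$ such that
\begin{equation}\label{fin}
\Big\|\sum_{t\in S}x_t^*\Big\|<\eps .
\end{equation}

The objective \eqref{f} involves all the functions, whereas the \emph{multiplier rule} \eqref{fin} involves finitely many of them, and the subgradients are chosen anew each time $S$ is enlarged.
This paper answers the following question.
\begin{quote}
\emph{Can one take $S=T$ in \eqref{fin}? That is, can one choose a subgradient of every summand near $\bx$ so that the whole series converges to a small vector?}
\end{quote}

Rules with whole series are known when the summands can be controlled one by one.
For summable Lipschitz constants, see Clarke \cite[Theorem~2.7.2]{Cla}.
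For convex functions, Zheng \cite{Zhe} and Vall\'ee and Z\u{a}linescu \cite{VZ} represent subgradients of the sum at interior points of its domain by weak$^*$ convergent series.
The closest nonconvex result is due to Correa, Hantoute and P\'erez-Aros \cite[Theorem~3.5 and Corollary~3.7]{CHP}.
In Asplund spaces, they obtain a fuzzy rule with absolutely convergent series of Fr\'echet subgradients, provided that the $f_t$ have smooth minorants $g_t$ with $\sum_t\sup\|\nabla g_t\|<+\infty$.
Condition \eqref{ulsc} supplies no such minorants: the functions may take their low values at different points, and the sum of their infima can be $-\infty$.

In addition to the assumptions of \cite{HKL}, we only require that $\bx\in\cl\Int\dom f$, which excludes trivial counterexamples.
Taken literally, the question has a positive answer if $\dim X=1$ and a negative one in every other Banach space.
The situation changes if the subgradients of all but finitely many summands may be \emph{averaged} over a small ball, in the sense of Goldstein \cite{Gol}.
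The series can then always be chosen
\begin{itemize}
\item absolutely convergent if and only if $\dim X<\infty$;
\item unconditionally convergent if and only if $X$ has type 2;
\item convergent in the natural order (when $T=\N$) if and only if $X$ has some type $p>1$.
\end{itemize}
Thus, in $L_p[0,1]$ the unconditional rule holds for $2\le p<\infty$, only the ordered rule holds for $1<p<2$, and both fail for $p=1$ and $p=\infty$.

In Section~\ref{S2}, we show that a bound on the \emph{values} $\sum_t|f_t(x)|$ over a ball yields a convergent series of averaged \emph{subgradients}.
The type~2 part of this statement is a nonlinear strengthening of Maurey's extension theorem \cite{Mau} for operators into $\ell_1$, and type~2 enters our proof in the same way as in the linear theory.
In Section~\ref{S3}, we combine it with decoupling to prove the multiplier rules, and also obtain a sum rule.

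Section~\ref{S4} proves that the assumptions on the space are necessary.
Converses of Maurey's theorem for spaces with additional structure were given by Casazza and Nielsen \cite{CN}.
Our proof works in every Banach space and exploits the nonlinearity of the summands.
It borrows an extremal argument in the manner of Lewis \cite{Lew} and two devices from statistics: projection of a noisy observation onto a convex body (cf.\ \cite{NTZ}) and translation equivariant $M$-estimators \cite{Hub}.
Section~\ref{S5} contains concluding remarks.

\paragraph{Notation and preliminaries}
Throughout, $X\ne\{0\}$ is a real Banach space with dual $X^*$ and open unit ball $\B$, and $B_\delta(x):=x+\delta\B$.
The Euclidean norm is denoted by $|\cdot|$, and $\alpha^\pm:=\max\{\pm\alpha,0\}$.
The upper sum $f(x)$ equals $+\infty$ if $\sum_tf_t^+(x)=+\infty$, and $\sum_tf_t^+(x)-\sum_tf_t^-(x)$ otherwise.
Hence, it is finite exactly when $\sum_t|f_t(x)|<+\infty$.
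Series in $X^*$ converge in norm unless stated otherwise.
Unconditional convergence means convergence of the net of sums over $S\in\F(T)$.

The symbol $\sd$ stands for the Clarke subdifferential.
If $X$ is Asplund, it may also be read everywhere as the Fr\'echet subdifferential; see \cite{Cla,Mor} for both notions.
For an open set $V$, we write
\[
\sd g(V):=\bigcup_{x\in V}\sd g(x),\qquad \sd_Vg:=\cl^*\co\sd g(V),
\]
where $\cl^*$ is the weak$^*$ closure.
The elements of the \emph{Goldstein subdifferential} $\sd_Vg$ are called \emph{averaged subgradients}.
The next statement follows from the approximate mean value theorem; see \cite{Zag} for the Clarke case and \cite[Theorem~3.49]{Mor} for the Fr\'echet case.

\begin{lemma}[Mean value inequality]\label{MV}
Let $V\subset X$ be nonempty, open and convex, and $g\colon V\to\R$ be lower semicontinuous.
Then $\sd_Vg\ne\emptyset$, and $g(y)-g(x)\le\sup_{x^*\in\sd_Vg}\ang{x^*,y-x}$ for all $x,y\in V$.
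\end{lemma}

Let $\gamma=(\gamma_j)$ denote a vector of independent standard Gaussian variables.
The space $X$ has \emph{type} $p\in(1,2]$ if there is a constant $C_p$ such that
\[
\Big(\E\Big\|\sum_j\gamma_jz_j\Big\|^2\Big)^{1/2}\le C_p\Big(\sum_j\|z_j\|^p\Big)^{1/p}
\]
for all finite families $\{z_j\}\subset X$.
It has \emph{nontrivial type} if this holds for some $p>1$.
We need two theorems of Pisier; see \cite{Pis} and \cite[Chapters~12 and 13]{DJT}.
The second one is the $K$-convexity theorem in its Gaussian form.

\begin{lemma}\label{Pisier}
\begin{enumerate}
\item If $X$ does not have nontrivial type, then it contains a $2$-isomorphic copy of $\ell_1^n$ for every $n\in\N$.
\item If $X$ has nontrivial type, then there is a constant $K_X$ such that, for every finite-dimensional subspace $E\subset X$ and all $z_1,\dots,z_n\in E$, there exist $e_1^*,\dots,e_n^*\in E^*$ with
\[
\E\Big\|\sum_i\gamma_ie_i^*\Big\|\le K_X\quad\text{and}\quad
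\sum_i\ang{e_i^*,z_i}=\Big(\E\Big\|\sum_i\gamma_iz_i\Big\|^2\Big)^{1/2}.
\]
\end{enumerate}
\end{lemma}

\section{Convergent selections of subgradients}\label{S2}

In this section, $U:=B_r(a)$ is an open ball, the functions $f_t\colon U\to\R$ $(t\in T)$ are lower semicontinuous, and, for some $M>0$,
\begin{equation}\label{M}
\sum_{t\in T}|f_t(x)|\le M\quad\text{for all }x\in U.
\end{equation}
Let $\sigma_t\colon X\to\R_\infty$ be the support function of the nonempty set $\sd_Uf_t$.

If $\sigma_t(v)<0$, then $f_t$ decreases at a definite rate along every line with direction $v$.
It cannot then be small on average with respect to a measure which is spread out in that direction.
The next lemma uses a single measure for many directions.

\begin{lemma}\label{Gauss}
Let $u\colon\R^m\to X$ be linear, and $\E\|u\gamma\|^2\le\ell^2$ for some $\ell>0$.
If $S\in\F(T)$, $h_t\in\R^m$ and $|h_t|\le1$ $(t\in S)$, then
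$\sum_{t\in S}\sigma_t(uh_t)\ge-20\ell M/r$.
\end{lemma}

\begin{proof}
We may assume that $a=0$ and, after discarding some indices, that $\sigma_t(uh_t)<0$ for all $t\in S$.
Set $\rho:=r/(5\ell)$ and $A:=\{z\in\R^m\mid\rho uz\in U\}$.
By Chebyshev's inequality, $\mathbb P(\gamma\notin A)\le1/25$.
Let $\phi$ be the density of $\gamma$, and $w_t(z):=\min\{\phi(z),\phi(z+h_t)\}$.
Then
\[
\int_{\R^m} w_t=\mathbb P\big(|\gamma_1|\ge|h_t|/2\big)\ge1-\frac1{\sqrt{2\pi}}>\frac35 .
\]
Hence, the integral of $w_t$ over $A_t:=A\cap(A-h_t)$ exceeds $3/5-2/25>1/2$.
For $z\in A_t$, Lemma~\ref{MV} gives
\[
-\rho\sigma_t(uh_t)\le|f_t(\rho uz)|+|f_t(\rho u(z+h_t))|.
\]
Multiplying by $w_t(z)$ and integrating over $A_t$, we obtain
\[
-\frac\rho2\,\sigma_t(uh_t)\le2\int_A|f_t(\rho uz)|\,\phi(z)\,dz .
\]
By \eqref{M}, summation over $t$ yields $-\sum_{t\in S}\sigma_t(uh_t)\le4M/\rho=20\ell M/r$.
\end{proof}

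\begin{theorem}\label{Sel}
Suppose that condition \eqref{M} is satisfied.
\begin{enumerate}
\item If $X$ has type $2$, then there exist $x_t^*\in\sd_Uf_t$ $(t\in T)$ such that
\begin{equation}\label{wuc}
\sum_{t\in T}|\ang{x_t^*,x}|\le\frac{20C_2M}{r}\|x\|\quad\text{for all }x\in X,
\end{equation}
and $\sum_{t\in T}x_t^*$ converges unconditionally.
\item If $T=\N$, $X$ has type $p>1$, and $p/(p-1)<q<\infty$, then there exist $x_t^*\in\sd_Uf_t$ $(t\in\N)$ such that
\begin{equation}\label{var}
\Big(\sum_i\Big\|\sum_{t\in I_i}x_t^*\Big\|^q\Big)^{1/q}\le\frac{c_{p,q}C_pM}{r}
\end{equation}
for every finite family of disjoint finite intervals $I_i\subset\N$, where $c_{p,q}$ depends only on $p$ and $q$.
The series $\sum_{t=1}^\infty x_t^*$ converges.
\item If $X=\R$, then there exist $x_t^*\in\sd f_t(U)$ $(t\in T)$ with $\sum_{t\in T}|x_t^*|\le12M/r$.
\end{enumerate}
\end{theorem}

\begin{proof}
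We begin with a reduction common to (i) and (ii).
Denote by $\kappa$ the constant in \eqref{wuc} or the right-hand side of \eqref{var}, respectively.
It suffices to prove these estimates with $T$ replaced by a finite set $S$, of the form $\{1,\dots,n\}$ in case (ii).
Indeed, the resulting families, extended by zeros, lie in a product of weak$^*$ compact balls of radius $\kappa$.
The sets $\sd_Uf_t$ are weak$^*$ closed, and the estimates survive weak$^*$ limits, so any cluster point as $S\uparrow T$ is a selection satisfying \eqref{wuc} or \eqref{var}.

In case (i), let $\mathcal A\subset X^S$ consist of the families $(\theta_tz)_{t\in S}$ with $\|z\|\le1$ and $|\theta_t|\le1$.
In case (ii), set $s:=q/(q-1)\in(1,p)$, and let $\mathcal A$ consist of the families which take constant values $z_i$ on some disjoint intervals $I_i\subset S$, vanish elsewhere, and satisfy $\sum_i\|z_i\|^s\le1$.
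In both cases, the gauge of $\co\mathcal A$ is an equivalent norm on $X^S$.
We have to show that the weak$^*$ closed convex set $\prod_{t\in S}\sd_Uf_t$ meets the closed dual ball of radius $\kappa$.
This ball is weak$^*$ compact.
By the separation theorem, it is therefore enough to verify that
\begin{equation}\label{dual}
\sum_{t\in S}\sigma_t(v_t)\ge-\kappa\quad\text{for all }(v_t)_{t\in S}\in\co\mathcal A.
\end{equation}

(i) Let $v_t=\sum_{j=1}^m\lambda_j\theta_{jt}z_j$, where $\lambda_j\ge0$, $\sum_j\lambda_j=1$, $|\theta_{jt}|\le1$ and $\|z_j\|\le1$.
Define $u$ on the standard basis by $ue_j:=\sqrt{\lambda_j}\,z_j$, and set $h_t:=(\sqrt{\lambda_j}\,\theta_{jt})_{j=1}^m$.
Then $v_t=uh_t$, $|h_t|\le1$ and $\E\|u\gamma\|^2\le C_2^2$.
Lemma~\ref{Gauss} gives \eqref{dual}, and hence \eqref{wuc}.

Suppose that the series does not converge unconditionally.
Then there exist $\eta>0$, disjoint sets $S_k\in\F(T)$ and unit vectors $z_k$ $(k\in\N)$ such that $y_k^*:=\sum_{t\in S_k}x_t^*$ satisfy $\ang{y_k^*,z_k}\ge\eta$.
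By \eqref{wuc},
\[
\sqrt{2/\pi}\,n\eta\le\E\Big\langle\sum_{k=1}^n\sgn(\gamma_k)y_k^*,\sum_{k=1}^n\gamma_kz_k\Big\rangle\le\kappa C_2\sqrt n
\]
for all $n\in\N$, which is impossible.

(ii) Let $(v_t)_{t=1}^n\in\co\mathcal A$ and $v_0:=0$.
For any $0\le t_0<\dots<t_k\le n$, we have
\begin{equation}\label{svar}
\Big(\sum_{j=1}^k\|v_{t_j}-v_{t_{j-1}}\|^s\Big)^{1/s}\le2 .
\end{equation}
For elements of $\mathcal A$, this follows from Minkowski's inequality, because the sequence $(t_j)$ enters and leaves each interval $I_i$ at most once.
The general case follows by convexity.

We now use dyadic chaining.
Let $\omega(t)$ be the maximum of $2^{-s}\sum_j\|v_{t_j}-v_{t_{j-1}}\|^s$ over all increasing sequences in $\{0,\dots,t\}$.
Then $\omega(0)=0$, $\omega(n)\le1$ by \eqref{svar}, and
\[
\|v_t-v_{t'}\|\le2\big(\omega(t)-\omega(t')\big)^{1/s}\quad\text{whenever }t'\le t.
\]
For $k=0,1,\dots$, let $\pi_k(t)$ be the least $t'\ge0$ with $\lfloor2^{k-1}\omega(t')\rfloor=\lfloor2^{k-1}\omega(t)\rfloor$.
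Then $\pi_0\equiv0$, $\pi_{k-1}\circ\pi_k=\pi_{k-1}$, and $\pi_k$ takes at most $2^k$ values.
Thus, for $k\ge1$, the vectors $d_k(t):=v_{\pi_k(t)}-v_{\pi_{k-1}(t)}$ form a set $D_k$ of at most $2^k$ elements, each of norm at most $8\cdot2^{-k/s}$.
For a sufficiently large $k_0$, we have $\omega\circ\pi_{k_0}=\omega$, and so $v_t=\sum_{k=1}^{k_0}d_k(t)$ for all $t$.

Set $\beta:=(1/s-1/p)/2>0$ and $c:=\sum_{k\ge1}2^{-\beta k}$.
In the Euclidean space with orthonormal basis $\{e_{k,d}\mid1\le k\le k_0,\ d\in D_k\}$, define
\[
ue_{k,d}:=c\,2^{\beta k}d,\qquad h_t:=c^{-1}\sum_{k=1}^{k_0}2^{-\beta k}e_{k,d_k(t)} .
\]
Then $v_t=uh_t$ and $|h_t|\le1$.
Applying the type inequality for each $k$ separately, we get
\[
\big(\E\|u\gamma\|^2\big)^{1/2}\le\sum_{k=1}^{k_0}c\,2^{\beta k}\cdot C_p2^{k/p}\cdot8\cdot2^{-k/s}\le8c^2C_p .
\]
Lemma~\ref{Gauss} gives \eqref{dual}, and hence \eqref{var}, with $c_{p,q}:=160c^2$.
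Estimate \eqref{var} implies the Cauchy criterion for the series.

(iii) Set $\rho:=r/2$ and $m_t:=|f_t(a-\rho)|+|f_t(a)|+|f_t(a+\rho)|$.
The values of $x\mapsto f_t(x)+m_t(x-a)^2/\rho^2$ at $a\pm\rho$ are not less than its value at $a$.
Its minimum over $[a-\rho,a+\rho]$ is therefore attained at an interior point $x_t$.
Then $x_t^*:=-2m_t(x_t-a)/\rho^2\in\sd f_t(x_t)$, and $\sum_t|x_t^*|\le(2/\rho)\sum_tm_t\le12M/r$.
\end{proof}

\section{Optimality conditions}\label{S3}

We return to functions $f_t\colon X\to\R_\infty$ and their upper sum \eqref{f}.
The following assumptions concern a point $\bx$ at which $f$ is finite.
\begin{itemize}
\item[(A1)] For some $\delta>0$, the point $\bx$ minimises $f$ over $B_\delta(\bx)$, each $f_t$ is lower semicontinuous and bounded from below on $B_\delta(\bx)$, and condition \eqref{ulsc} holds with $V:=B_\delta(\bx)$.
\item[(A2)] $\bx\in\cl\Int\dom f$.
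\end{itemize}
Assumption (A1) is that of \cite[Theorem~3.1]{HKL}.
We need the conclusion of that theorem for \emph{all} sufficiently large $S$.
The argument of \cite{HKL} gives this, and we recall it for completeness.

\begin{lemma}\label{Fin}
Suppose that {\rm(A1)} holds and $\eps>0$.
There is an $S'\in\F(T)$ such that, for every finite $S\supset S'$, there exist $x_t\in B_\eps(\bx)$ and $x_t^*\in\sd f_t(x_t)$ $(t\in S)$ satisfying \eqref{fin} and
\begin{equation}\label{val}
\sum_{t\in S}\big(f_t(x_t)-f_t(\bx)\big)<\eps .
\end{equation}
\end{lemma}

\begin{proof}
Since $\sum_t|f_t(\bx)|<+\infty$, we may assume that $\bx=0$ and $f_t(0)=0$ for all $t$.
Fix a positive $\rho<\min\{\eps,\delta\}$.
Equip $X^S$ with the maximum norm, and set $\varphi(\mathbf x):=\sum_{t\in S}f_t(x_t)$ for $\mathbf x=(x_t)_{t\in S}$.
By \eqref{ulsc}, for every sufficiently large $S$, we have $\varphi(\mathbf x)\ge-\eps\rho/4$ whenever $\|\mathbf x\|\le\rho$ and $\diam\{x_t\}_{t\in S}$ is small enough.
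As $\varphi$ is bounded from below on this ball, there is a $\lambda>0$ such that $\varphi+\lambda\diam\ge-\eps\rho/4$ on the whole ball.

The Ekeland variational principle gives a point $\hat{\mathbf x}$ with $\|\hat{\mathbf x}\|\le\rho/2$ and $\varphi(\hat{\mathbf x})\le0$ which is a local minimum of $\varphi+\psi$, where $\psi:=\lambda\diam+\frac\eps2\|\cdot-\hat{\mathbf x}\|$.
The function $\psi$ is convex and Lipschitz continuous.
It increases by at most $\eps\|v\|/2$ when the same vector $v$ is added to all components.
Hence, the components of any of its subgradients add up to a vector of norm at most $\eps/2$.
It remains to apply to $\varphi+\psi$ the Clarke sum rule or the Fr\'echet fuzzy sum rule (see \cite[Lemma~1.2]{HKL}), and to use the inclusion $\sd\varphi(\mathbf x)\subset\prod_{t\in S}\sd f_t(x_t)$.
\end{proof}

\begin{theorem}\label{Mult}
Suppose that {\rm(A1)} and {\rm(A2)} hold, $\eps>0$ and $S_0\in\F(T)$.
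\begin{enumerate}
\item If $X$ has type $2$, then there exist a finite set $S\supset S_0$, points $x_t\in B_\eps(\bx)$ $(t\in S)$, an open ball $U\subset B_\eps(\bx)$, and
\[
x_t^*\in\sd f_t(x_t)\quad(t\in S),\qquad x_t^*\in\sd_Uf_t\quad(t\in T\setminus S)
\]
such that $\sum_{t\in T}x_t^*$ converges unconditionally, condition \eqref{val} holds, and
\begin{equation}\label{ser}
\Big\|\sum_{t\in T}x_t^*\Big\|<\eps,\qquad
\sum_{t\in T\setminus S}\big(f_t(x)-f_t(\bx)\big)^+<\eps\quad\text{for all }x\in U.
\end{equation}
\item If $T=\N$ and $X$ has nontrivial type, the same is true with convergence in the natural order.
\item If $X=\R$, the same is true with absolute convergence and with $x_t^*\in\sd f_t(U)$ for $t\in T\setminus S$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $\eps\le\delta$ and $f_t(\bx)=0$ for all $t$.
The function $\varphi:=\sum_tf_t^+$ is lower semicontinuous and finite on the open set $B_\eps(\bx)\cap\Int\dom f$, which is nonempty by (A2).
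By the Baire category theorem, this set contains an open ball $U'$ with $\mu:=\sup_{U'}\varphi<+\infty$.
Since $f\ge0$ on $U'$, we have $\sum_t|f_t|=2\varphi-f\le2\mu$ there.

Choose $a\in U'$ and $S_1\in\F(T)$ with $\sum_{t\in S_1}f_t^+(a)>\mu-\eps$.
By lower semicontinuity, this inequality persists on an open ball $U\subset U'$ centred at $a$.
Thus, the second condition in \eqref{ser} holds for every $S\supset S_1$, and the collection satisfies \eqref{M} on $U$.

Let $\{y_t^*\}_{t\in T}$ be the selection given by the corresponding part of Theorem~\ref{Sel}.
Choose a finite $S\supset S_0\cup S_1$, of the form $\{1,\dots,n\}$ in case (ii), so large that $\|\sum_{t\notin S}y_t^*\|<\eps/2$ and Lemma~\ref{Fin} applies with $\eps/2$ in place of $\eps$.
Take $x_t$ and $x_t^*$ $(t\in S)$ from that lemma, and set $x_t^*:=y_t^*$ for $t\notin S$.
\end{proof}

\begin{remark}
\begin{enumerate}
\item Assumption (A2) cannot be dropped, even if $X=\R$.
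Let $f_1$ be the indicator function of $\{0\}$, and $f_t(x):=x$ for $t=2,3,\dots$
Then (A1) holds at $0$, while necessarily $x_t^*=1$ for all $t\ge2$.
\item The proofs use \eqref{ulsc} only for points $x_t$ in a ball of radius $\rho<\delta$.
Hence, the weaker \emph{quasiuniform} lower semicontinuity of \cite[Section~4]{HKL} is sufficient.
\item If $X$ is reflexive and $T$ is countable, the $x_t^*$ $(t\notin S)$ can be taken to be finite convex combinations of subgradients.
Indeed, $\sd_Uf_t$ is then the norm closure of $\co\sd f_t(U)$, and the approximation errors can be given an arbitrarily small sum.
\end{enumerate}
\end{remark}

Theorem~\ref{Sel} also yields a sum rule for Goldstein subdifferentials.
We denote by $\sum_{t\in T}\sd_Vf_t$ the set of sums of all unconditionally convergent series with terms $x_t^*\in\sd_Vf_t$.

\begin{theorem}\label{Sum}
Let $X$ have type $2$, $V\subset X$ be nonempty, open and convex, $f_t\colon V\to\R$ $(t\in T)$ be continuous, and $f$ be finite on $V$.
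Then the set $\sum_{t\in T}\sd_Vf_t$ is nonempty, and
\[
\sd_Vf\subset\cl^*\sum_{t\in T}\sd_Vf_t .
\]
\end{theorem}

\begin{proof}
The function $\sum_t|f_t|$ is finite and lower semicontinuous on $V$, so it is bounded on some ball $U\subset V$.
Theorem~\ref{Sel}\,(i) gives an unconditionally convergent series with terms $y_t^*\in\sd_Uf_t\subset\sd_Vf_t$.
Let $\sigma$ be the support function of the nonempty convex set $\sum_{t\in T}\sd_Vf_t$.
Replacing the terms with $t\in S$ by arbitrary elements of $\sd_Vf_t$ and using Lemma~\ref{MV}, we get
\[
\sigma(y-x)\ge\sum_{t\in S}\big(f_t(y)-f_t(x)\big)+\sum_{t\notin S}\ang{y_t^*,y-x}
\]
for all $x,y\in V$ and $S\in\F(T)$.
In the limit, $f(y)-f(x)\le\sigma(y-x)$.
Thus, all difference quotients of $f$ in a direction $v$ are at most $\sigma(v)$.
It follows that $\ang{x^*,v}\le\sigma(v)$ for all $x^*\in\sd f(V)$ and $v\in X$, which proves the inclusion.
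\end{proof}

\section{Characterizations of the underlying space}\label{S4}

We now show that each assumption on $X$ in Theorem~\ref{Mult} is necessary, even for a weaker conclusion.

\begin{definition}
The space $X$ supports the \emph{pointwise} (respectively, \emph{averaged}) \emph{series rule} with a given mode of convergence if, whenever (A1) and (A2) hold and $\eps>0$, there exist $x_t^*\in\sd f_t(B_\eps(\bx))$ (respectively, $x_t^*\in\sd_{B_\eps(\bx)}f_t$), $t\in T$, whose series converges in that mode to a vector of norm less than $\eps$.
\emph{Ordered} convergence refers to $T=\N$ with its natural order.
\end{definition}

\begin{theorem}\label{Char}
The space $X$ supports
\begin{enumerate}
\item the pointwise series rule, with any one of absolute, unconditional or ordered convergence, if and only if $\dim X=1$;
\item the averaged series rule with absolute convergence if and only if $\dim X<\infty$;
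\item the averaged series rule with unconditional convergence if and only if it has type $2$;
\item the averaged series rule with ordered convergence if and only if it has nontrivial type.
\end{enumerate}
\end{theorem}

The counterexamples are assembled from finite pieces.
An \emph{$\eta$-block} on $X$ is a finite sequence $g_1,\dots,g_N\colon X\to\R$ such that $\sum_i|g_i|\le\eta$ on $\B$, and each $g_i$ is a $C^\infty$ function of finitely many continuous linear functionals.
In particular, each $g_i$ is Lipschitz continuous on $\B$, and $\sd g_i(x)=\{\nabla g_i(x)\}$.

\begin{proposition}\label{Plane}
Let $\dim X\ge2$.
There is a $c>0$ such that, for every $\eta>0$, some $\eta$-block has the following property:
for any $x_1,\dots,x_N\in\B$, either $\max_i\|\nabla g_i(x_i)\|\ge c$ or $\|\sum_i\nabla g_i(x_i)\|\ge c$.
\end{proposition}

\begin{proof}
Take linearly independent unit functionals $e_1^*,e_2^*\in X^*$ and vectors $e_1,e_2$ biorthogonal to them.
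Fix an integer $N\ge\max\{2,4/\eta\}$ and an odd $n$ with $\cos^n(\pi/(2N))\le1/N$.
Set $\psi(s):=N^{-1}\sin s+\sin^ns$.
For each $s$, at most one of the points $s+i\pi/N$ $(i=1,\dots,N)$ lies at a distance less than $\pi/(2N)$ from $\pi/2+\pi\mathbb Z$.
Hence,
\[
|\psi|\le2\quad\text{and}\quad\sum_{i=1}^N|\psi(s+i\pi/N)|\le3 .
\]
The derivative $\psi'$ vanishes only where $|\sin s|=1$, and there $|\psi|>1$.
By periodicity, there is an $L>0$ such that $L|\psi'(s)|\ge2N$ whenever $|\psi(s)|\le1$.
Define
\[
\psi_i(x):=\psi\big(L\ang{e_2^*,x}+i\pi/N\big),\qquad
g_i(x):=\frac1N\Big(\psi_i(x)+\frac18\ang{e_1^*,x}\psi_i(x)^2\Big).
\]
Then $\sum_i|g_i|\le4/N\le\eta$ on $\B$.
If $|\psi_i(x_i)|\le1$ for some $i$, then $|\ang{\nabla g_i(x_i),e_2}|\ge1$ by the choice of $L$.
Otherwise, $\sum_i\ang{\nabla g_i(x_i),e_1}=\sum_i\psi_i(x_i)^2/(8N)\ge1/8$.
One can take $c:=\min\{1/\|e_2\|,1/(8\|e_1\|)\}$.
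\end{proof}

The other two blocks are constructed on finite-dimensional subspaces.
Linear projections onto these subspaces may have large norms, so we use a nonlinear substitute.

\begin{lemma}\label{Ext}
Let $E\subset X$ be a finite-dimensional subspace, and $g_1,\dots,g_N$ be an $\eta$-block on $E$.
There is a $6\eta$-block $\tilde g_1,\dots,\tilde g_N$ on $X$ such that $x^*|_E\in\sd_Eg_i$ for all $x^*\in\sd_X\tilde g_i$ and all $i$.
\end{lemma}

\begin{proof}
Choose a linear $J\colon X\to\ell_\infty^m$ with $\|J\|\le1$ and $\|Je\|\ge\|e\|/2$ for all $e\in E$.
Let $Z$ be a linear complement of $J(E)$ in $\ell_\infty^m$.
Write $Jx=JPx+Qx$ with bounded linear maps $P\colon X\to E$ and $Q\colon X\to Z$.
Then $Pe=e$ and $Qe=0$ for $e\in E$.

Choose $b_1,\dots,b_k\in\B$ such that the open unit balls of $Z$ centred at the points $Qb_j$ cover the compact set $\cl Q(\B)$.
Let $\chi_j\ge0$ be $C^\infty$ functions on $Z$, vanishing outside the respective balls, with $\sum_j\chi_j=1$ on $Q(\B)$.
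Set
\[
R(x):=Px-\sum_j\chi_j(Qx)Pb_j .
\]
Then $R(x+e)=R(x)+e$ for all $x\in X$ and $e\in E$.
If $x\in\B$ and $\chi_j(Qx)>0$, then
$\|P(x-b_j)\|\le2(\|J(x-b_j)\|+\|Q(x-b_j)\|)<6$.
Hence, $\|R(x)\|<6$ on $\B$.
The functions $\tilde g_i(x):=6g_i(R(x)/6)$ form a $6\eta$-block, and $\nabla\tilde g_i(x)|_E=\nabla g_i(R(x)/6)$.
It remains to note that restriction to $E$ is linear and weak$^*$ continuous.
\end{proof}

\begin{remark}
If the $g_i$ are linear, every element of $\sd_X\tilde g_i$ extends $g_i$.
Thus, Theorem~\ref{Sel}\,(i) contains Maurey's theorem for operators from $E$ into $\ell_1^N$, with a constant independent of $E$ and $N$.
\end{remark}

The next lemma puts the failure of type 2 into Euclidean form.

\begin{lemma}\label{Lewis}
Suppose that $X$ does not have type $2$, and $\zeta>0$.
There exist a finite-dimensional subspace $E\subset X$, a linear map $A\colon E\to\R^d$ with $|Ax|\le\|x\|$ for all $x\in E$, unit vectors $z_1,\dots,z_m\in E$ and weights $\lambda_j>0$ with $\sum_j\lambda_j=1$ such that $|Az_j|=1$ for all $j$, the Gaussian vector $G:=\sum_j\sqrt{\lambda_j}\,\gamma_jAz_j$ is nondegenerate in $\R^d$, and
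\begin{equation}\label{width}
\E\max_{x\in E,\;\|x\|\le1}\ang{G,Ax}\le\zeta .
\end{equation}
\end{lemma}

\begin{proof}
There exist a finite-dimensional $E\subset X$ and $e_1^*,\dots,e_n^*\in E^*$ with
\[
\sum_i\|e_i^*\|^2=1\quad\text{and}\quad\E\Big\|\sum_i\gamma_ie_i^*\Big\|\le\zeta .
\]
Indeed, if $X$ does not have nontrivial type, one can rescale the coordinate functionals of a copy of $\ell_1^n$, since $\E\max_{i\le n}|\gamma_i|=o(\sqrt n)$.
Otherwise, apply Lemma~\ref{Pisier}\,(ii) to vectors with $\sum_i\|z_i\|^2=1$ and $\E\|\sum_i\gamma_iz_i\|^2\ge(K_X/\zeta)^2$.
The resulting functionals satisfy $\sum_i\|e_i^*\|^2\ge(K_X/\zeta)^2$ by the Cauchy--Schwarz inequality, and can be rescaled.

Set $wx:=(\ang{e_i^*,x})_{i=1}^n$, $H:=w(E)\subset\R^n$ and $W:=\{wx\mid x\in E,\ \|x\|\le1\}$.
Let $\Sigma=\sum_{j=1}^m\lambda_ja_ja_j^\top$, with $a_j\in W$, $\lambda_j>0$ and $\sum_j\lambda_j=1$, maximise $\tr\Sigma^{1/2}$ over the compact set $\co\{aa^\top\mid a\in W\}$.
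Denote the maximum by $\tau$.

We have $\tau\ge1$.
To see this, take unit vectors $y_i\in E$ with $\ang{e_i^*,y_i}=\|e_i^*\|$, and let $Y$ be the square matrix with columns $\|e_i^*\|wy_i$.
Then $YY^\top$ is feasible, and $\tr(YY^\top)^{1/2}\ge\tr Y=1$.

The operator $\Sigma$ is positive definite on $H$.
Otherwise, since $W$ is a neighbourhood of zero in $H$, it would contain a nonzero $a\in\ker\Sigma$.
The feasible matrix $(1-s)\Sigma+saa^\top$ would give the value $\sqrt{1-s}\,\tau+\sqrt s\,|a|>\tau$ for small $s>0$.

Let $D:=\Sigma^{1/2}$, considered on $H$.
The first order optimality condition $\tr(D^{-1}(aa^\top-\Sigma))\le0$ says that $\ang{D^{-1}a,a}\le\tau$ for all $a\in W$.
Since $\sum_j\lambda_j\ang{D^{-1}a_j,a_j}=\tr D=\tau$, equality holds at every $a_j$.
Identify $H$ isometrically with $\R^d$, set $A:=\tau^{-1/2}D^{-1/2}w$, and choose $z_j\in E$ with $\|z_j\|\le1$ and $wz_j=a_j$.
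Then $|Ax|\le\|x\|$ and $|Az_j|=\|z_j\|=1$.
The covariance of $G$ is $D/\tau$.
Hence, $G$ is nondegenerate, and the left-hand side of \eqref{width} equals $\tau^{-1}\E\|\sum_i\gamma_ie_i^*\|\le\zeta$.
\end{proof}

Condition \eqref{width} allows one to recover $Ax$ accurately after a large multiple of $G$ has been added to it.
Averaging the recovery map over the noise produces functions which are close to linear ones on the unit ball, but whose derivatives are far from those of the linear functions.

\begin{proposition}\label{Type2}
Suppose that $X$ does not have type $2$.
For every $\eta>0$, there is an $\eta$-block such that, for any $x_i^*\in\sd_Xg_i$, the sum of some subfamily of $\{x_i^*\}$ has norm at least $1/8$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{Lewis} with $\zeta:=(\eta/12)^3$.
By Lemma~\ref{Ext}, it suffices to construct an $(\eta/6)$-block with the required property on $E$.
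Set $b_j:=Az_j$ and $\nu:=\zeta^{-1/3}$.
Let $\Pi$ be the Euclidean projection onto the compact convex set $K:=\{Ax\mid x\in E,\ \|x\|\le1\}$.
For $b\in K$, the point $\hat b:=\Pi(b+\nu G)$ satisfies $\ang{b+\nu G-\hat b,b-\hat b}\le0$.
By \eqref{width},
\begin{equation}\label{rec}
\E|\hat b-b|^2\le\nu\,\E\ang{G,\hat b-b}\le\nu\zeta .
\end{equation}
Let $\chi(s):=\max\{-\nu/4,\min\{s,\nu/4\}\}$.
For $\theta\in\{-1,1\}^d$, define
\[
h_\theta(b):=\E\,\chi\big(\ang{\theta,\Pi(b+\nu G)}\big)\quad(b\in\R^d),\qquad
g_\theta(x):=2^{-d}\big(\ang{\theta,Ax}-h_\theta(Ax)\big)\quad(x\in E).
\]
The function $h_\theta$ is the convolution of a bounded function with a Gaussian density, so it is $C^\infty$.

Let $b\in K$.
Since $\chi$ is $1$-Lipschitz and $|s-\chi(s)|\le s^2/\nu$, we have
\[
|\ang{\theta,b}-h_\theta(b)|\le\ang{\theta,b}^2/\nu+\E|\ang{\theta,b-\hat b}| .
\]
The mean of $\ang{\theta,y}^2$ over $\theta$ equals $|y|^2$.
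Using $|b|\le1$ and \eqref{rec}, we obtain
\[
\sum_\theta|g_\theta(x)|\le1/\nu+\sqrt{\nu\zeta}=2\zeta^{1/3}=\eta/6\quad\text{whenever }\|x\|\le1 .
\]

Next, let $b\in\R^d$ and $c\in\R^m$.
Shifting $b$ by $\sum_j\sqrt{\lambda_j}\,c_jb_j$ amounts to shifting $\gamma$ by $c/\nu$.
The derivative of $h_\theta$ at $b$ in this direction is therefore
\[
\nu^{-1}\E\big[\chi\big(\ang{\theta,\Pi(b+\nu G)}\big)\ang{c,\gamma}\big]\le|c|/4 .
\]
Taking $c_j=\pm\sqrt{\lambda_j}$ gives $\sum_j\lambda_j|\ang{\nabla h_\theta(b),b_j}|\le1/4$.
Thus, all gradients of $g_\theta$, and hence all $x_\theta^*\in\sd_Eg_\theta$, satisfy the closed convex constraint
\[
\sum_j\lambda_j\big|2^d\ang{x_\theta^*,z_j}-\ang{\theta,b_j}\big|\le1/4 .
\]
Since $|b_j|=1$, Khintchine's inequality shows that the mean of $|\ang{\theta,b_j}|$ over $\theta$ is at least $1/\sqrt3$.
Consequently,
\[
\sum_j\lambda_j\sum_\theta|\ang{x_\theta^*,z_j}|\ge\frac1{\sqrt3}-\frac14>\frac14 .
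\]
So $\sum_\theta|\ang{x_\theta^*,z_j}|>1/4$ for some $j$.
Either the functionals which are positive at $z_j$ or those which are negative at $z_j$ form the required subfamily.
\end{proof}

To rule out ordered convergence, the subfamily has to be an initial segment of the block.

\begin{proposition}\label{Type1}
Suppose that $X$ does not have nontrivial type.
For every $\eta>0$, there is an $\eta$-block such that $\max_{k\le N}\|\sum_{i=1}^kx_i^*\|\ge1/8$ for any $x_i^*\in\sd_Xg_i$.
\end{proposition}

\begin{proof}
Fix an integer $L\ge(72/\eta)^2$.
Let $E$ be the space of real families $x=(x_\alpha)$ indexed by the sign sequences $\alpha$ of lengths $|\alpha|=0,\dots,L-1$, and set
\[
\|x\|_1:=\frac1L\sum_\alpha2^{-|\alpha|}|x_\alpha| .
\]
By Lemma~\ref{Pisier}\,(i), we may regard $E$ as a subspace of $X$ with $\|x\|_1\le\|x\|\le2\|x\|_1$.
By Lemma~\ref{Ext}, it suffices to construct an $(\eta/6)$-block on $E$.

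For $\theta\in\{-1,1\}^L$, let $v_\theta\in E$ have coordinate $\theta_l$ at $\alpha=(\theta_1,\dots,\theta_{l-1})$ for $l=1,\dots,L$, and zeros elsewhere.
List the sequences $\theta$ lexicographically as $\theta^1,\dots,\theta^N$, where $N:=2^L$.
Write $v_i:=v_{\theta^i}$ and $v_{N+1}:=0$.
As $i$ increases, each fixed coordinate of $v_i$ runs through consecutive stretches of the values $0,-1,1,0$, the first of which may be empty.
Hence,
\begin{equation}\label{len}
\sum_{i=1}^N\|v_i-v_{i+1}\|\le2\cdot\frac4L\sum_\alpha2^{-|\alpha|}=8 .
\end{equation}

Set $\psi(s):=\sgn(s)\sqrt{|s|}$.
Given $x\in E$ and $\theta$, put $y_l:=\theta_lx_{(\theta_1,\dots,\theta_{l-1})}$, and let $m_\theta(x)$ be the unique root $s$ of
\[
\sum_{l=1}^L\psi(y_l-s)=0 .
\]
The root is nondecreasing in each $y_l$, and increases by $c$ when $c$ is added to all the $y_l$.
Hence, $m_\theta$ is Lipschitz continuous, and
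\begin{equation}\label{equi}
m_\theta(x+cv_\theta)=m_\theta(x)+c\quad\text{for all }x\in E,\ c\in\R .
\end{equation}

Denote $\Delta:=L^{-1}\sum_l\psi(y_l)$, $Y:=L^{-1}\sum_l|y_l|$ and $s:=m_\theta(x)$.
If $s\ne0$, each difference $\psi(y_l)-\psi(y_l-s)$ has the sign of $s$ and absolute value at least $|s|/(2\sqrt{|y_l|+|s|})$.
The mean of these differences is $\Delta$, so Jensen's inequality gives $s^2\le4\Delta^2(Y+|s|)$.
It follows that
\[
|m_\theta(x)|\le4\Delta^2+2|\Delta|\sqrt Y ,
\]
and this is trivially true if $s=0$.
For uniformly distributed $\theta$, the variables $\psi(y_l)=\theta_l\psi(x_{(\theta_1,\dots,\theta_{l-1})})$ are mutually orthogonal.
Thus, the means of $Y$ and $\Delta^2$ are $\|x\|_1$ and $\|x\|_1/L$, respectively.
By the Cauchy--Schwarz inequality,
\[
\frac1N\sum_\theta|m_\theta(x)|\le\Big(\frac4L+\frac2{\sqrt L}\Big)\|x\|_1\le\frac{6\|x\|}{\sqrt L}.
\]

Let $g_i$ be the convolution of $m_{\theta^i}/N$ with a fixed $C^\infty$ probability density supported in the unit ball of $E$.
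Then $\sum_i|g_i|\le12/\sqrt L\le\eta/6$ on this ball.
By \eqref{equi}, every $x_i^*\in\sd_Eg_i$ satisfies $\ang{x_i^*,v_i}=1/N$.
Summation by parts and \eqref{len} give
\[
1=\sum_{i=1}^N\ang{x_i^*,v_i}=\sum_{k=1}^N\Big\langle\sum_{i=1}^kx_i^*,v_k-v_{k+1}\Big\rangle\le8\max_{k\le N}\Big\|\sum_{i=1}^kx_i^*\Big\| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Char}]
The ``if'' parts follow from Theorem~\ref{Mult}.
For (ii), note that a finite-dimensional space has type 2, and unconditional convergence in its dual is absolute.

For the converses, consider any sequence $\{f_t\}_{t\in\N}$ of functions which are Lipschitz continuous on $\B$, such that $\sum_t|f_t|$ converges uniformly on $\B$ and $\sum_tf_t=0$ there.
With $V:=\B$, the inner lower limit in \eqref{ulsc} equals $\inf_{\B}\sum_{t\in S}f_t$, which tends to $0$ as $S\uparrow\N$.
Hence, (A1) and (A2) hold with $\bx:=0$ and $\delta:=1$.
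In each case, we give a sequence of this kind for which the rule fails with $\eps:=1$.

If $\dim X=\infty$, the Dvoretzky--Rogers theorem (see \cite[Chapter~1]{DJT}) gives a series $\sum_ka_k^*$ in $X^*$ which converges unconditionally but not absolutely.
The linear functions $f_{2k-1}:=a_k^*$ and $f_{2k}:=-a_k^*$ then prove (ii).

For (i), (iii) and (iv), take for each $k\in\N$ a $4^{-k}$-block from Proposition~\ref{Plane}, \ref{Type2} or \ref{Type1}, respectively, and multiply its members by $2^k$.
Form $\{f_t\}_{t\in\N}$ by listing the first block, the negatives of its members, the second block, the negatives of its members, and so on.
Then $\sum_t|f_t|$ converges uniformly on $\B$, and $\sum_tf_t=0$ there.

Let $\{x_t^*\}$ be any selection of the kind allowed by the respective rule.
In cases (i) and (iv), the $k$th block contains an interval of indices over which the sum of the $x_t^*$ has norm at least $2^k\min\{c,1/8\}$, where $c$ is the constant in Proposition~\ref{Plane}.
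The partial sums of the series are therefore unbounded, and it converges in none of the three modes.
In case (iii), the $k$th block contains a subfamily whose sum has norm at least $2^k/8$, which rules out unconditional convergence.
\end{proof}

\begin{remark}
\begin{enumerate}
\item The sums in the last paragraph of the proof are unbounded.
By the uniform boundedness principle, assertions (i), (iii) and (iv) of Theorem~\ref{Char} remain true if unconditional and ordered convergence are understood in the weak$^*$ topology.
\item In the example for (iii), $\sd_{\B}f=\{0\}$ while $\sum_t\sd_{\B}f_t=\emptyset$.
Hence, the sum rule of Theorem~\ref{Sum} also characterizes type 2.
\end{enumerate}
\end{remark}

\section{Conclusions}\label{S5}

The finite index set in the multiplier rule of \cite{HKL} cannot be replaced by the whole set $T$ without changing the conclusion.
This fails already in the plane, for smooth functions whose absolute values form a uniformly convergent series.
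It becomes possible when the subgradients outside a finite set of indices are averaged over a small ball.
Unconditional convergence, the mode which matches the definition of the upper sum, is then available exactly in spaces of type 2.
Convergence in a prescribed order is available exactly in spaces of nontrivial type.

For countable collections on $\R^n$, Carath\'eodory's theorem shows that each average needs at most $n+1$ subgradients.
We do not know whether a number independent of the dimension is sufficient.

\begin{thebibliography}{99}
\small
\bibitem{BI} Borwein, J.M., Ioffe, A.: Proximal analysis in smooth spaces. Set-Valued Anal. \textbf{4}, 1--24 (1996)
\bibitem{BZ} Borwein, J.M., Zhu, Q.J.: Viscosity solutions and viscosity subderivatives in smooth Banach spaces with applications to metric regularity. SIAM J. Control Optim. \textbf{34}, 1568--1591 (1996)
\bibitem{CN} Casazza, P.G., Nielsen, N.J.: The solution to the Maurey extension problem for Banach spaces with the Gordon--Lewis property and related structures. arXiv:math/9910073 (1999)
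\bibitem{Cla} Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
\bibitem{CHP} Correa, R., Hantoute, A., P\'erez-Aros, P.: Sequential and exact formulae for the subdifferential of nonconvex integral functionals. arXiv:1803.05521 (2018)
\bibitem{DJT} Diestel, J., Jarchow, H., Tonge, A.: Absolutely Summing Operators. Cambridge University Press, Cambridge (1995)
\bibitem{FKM} Fabian, M., Kruger, A.Y., Mehlitz, P.: Fuzzy multiplier, sum and intersection rules in non-Lipschitzian settings: decoupling approach revisited. J. Math. Anal. Appl. \textbf{532}, 127985 (2024)
\bibitem{Gol} Goldstein, A.A.: Optimization of Lipschitz continuous functions. Math. Program. \textbf{13}, 14--22 (1977)
\bibitem{HKL} Hantoute, A., Kruger, A.Y., L\'opez, M.A.: Optimality conditions and subdifferential calculus for infinite sums of functions. arXiv:2409.00573 (2024)
\bibitem{Hub} Huber, P.J.: Robust estimation of a location parameter. Ann. Math. Statist. \textbf{35}, 73--101 (1964)
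\bibitem{Las} Lassonde, M.: First-order rules for nonsmooth constrained optimization. Nonlinear Anal. \textbf{44}, 1031--1056 (2001)
\bibitem{Lew} Lewis, D.R.: Ellipsoids defined by Banach ideal norms. Mathematika \textbf{26}, 18--29 (1979)
\bibitem{Mau} Maurey, B.: Un th\'eor\`eme de prolongement. C. R. Acad. Sci. Paris S\'er. A \textbf{279}, 329--332 (1974)
\bibitem{Mor} Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation. I: Basic Theory. Springer, Berlin (2006)
\bibitem{NTZ} Nikolov, A., Talwar, K., Zhang, L.: The geometry of differential privacy: the sparse and approximate cases. In: Proc. 45th ACM Symposium on Theory of Computing, pp. 351--360 (2013)
\bibitem{Pis} Pisier, G.: Holomorphic semi-groups and the geometry of Banach spaces. Ann. of Math. \textbf{115}, 375--392 (1982)
\bibitem{VZ} Vall\'ee, C., Z\u{a}linescu, C.: Series of convex functions: subdifferential, conjugate and applications to entropy minimization. J. Convex Anal. \textbf{23}, 1137--1160 (2016)
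\bibitem{Zag} Zagrodny, D.: Approximate mean value theorem for upper subderivatives. Nonlinear Anal. \textbf{12}, 1413--1428 (1988)
\bibitem{Zhe} Zheng, X.Y.: A series of convex functions on a Banach space. Acta Math. Sinica (N.S.) \textbf{14}, 77--84 (1998)
\end{thebibliography}

\end{document}
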